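# NOISY EVENT-TRIGGERED GRADIENT MEASUREMENT SELECTS GEOMETRIC MEDIANS IN THE DISTRIBUTED ALLOCATION OF SEVERAL RESOURCES

Claude

*Autonomous unpublished manuscript*

This paper asks what the event-triggered resource allocation algorithm of Yu, Deng, Zhou and Zeng computes when its gradient measurements are noisy. The costs are strongly convex with Lipschitz gradients, the graph is undirected and connected, and the thresholds decay exponentially at a common rate. The noise is additive and independent, with a mild bound on its density and no moment condition. With at least two resources, the only possible limit is almost surely the allocation that equalizes the *geometric medians* of the measured marginal costs. Hence zero-mean noise can cause a permanent bias. Convergence is global and exponential if the noise is rotation invariant about its median, or if the measurements are multiplied by a large enough gain. For slowly decaying thresholds, the error after $\nu$ measurements is then $O(\sqrt{\log\log\nu/\nu})$ almost surely. With one resource, Gaussian noise and slowly decaying thresholds, exponential convergence of the allocations and prices to their optimal values has probability zero, except possibly for countably many optimal allocations.

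*Keywords:* distributed optimization, event-triggered measurement, resource allocation, geometric median, heavy-tailed noise

*Classification:* 93A14, 90C25, 62L20

## 1. INTRODUCTION

In distributed resource allocation, agents with private costs share a fixed supply by exchanging prices with their neighbors. A continuous-time algorithm for this problem was given in [13], and event-triggered communication has been studied in, for example, [8, 11]. The algorithm of [16] also triggers the *measurement* of gradients: an agent holds its last measured gradient until its allocation has drifted by a threshold.

Measurements are exact in [16]. Zero-mean noise of finite variance is averaged out when step sizes are prescribed in advance [14], so one might expect a vanishing threshold to have the same effect. However, the trigger lets each measurement determine how long it will be used. A large error moves the agent quickly and is discarded early, while an error that nearly stops the agent is kept for a long time. We know of no earlier study of what this feedback does to the limit of an event-triggered algorithm.

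Related effects are known in discrete time. A step size that depends on the current sample can bias the search direction [9]. Normalized stochastic approximation estimates the geometric median [4]. Normalization, clipping and medians of batches are used deliberately against heavy tails [1, 6, 10, 15]. In the algorithm of [16] no such operation is applied to the data. Moreover, each agent runs on its own noise-dependent clock while the prices evolve in real time, so the holding times themselves have to be controlled.

We study this algorithm with purely exponential thresholds, under the assumptions of Section 2. The contributions are as follows.

(i) Compared with [14, 16], we identify a different limit. For $m\ge2$ resources, the only possible limit is almost surely the allocation that equalizes the geometric medians of the measured gradients.

(ii) For $m\geq2$, we prove global almost sure exponential convergence under either rotation invariance of the noise or a curvature condition, which a gain can always enforce. With suitable threshold exponents, accuracy $\epsilon$ costs $O(\epsilon^{-2}\log\log\epsilon^{-1})$ measurements and $O(\log\epsilon^{-1}\sqrt{\log\log\epsilon^{-1}})$ broadcasts, even if the noise has no mean. For comparison, [15] obtains a mean-square error $O(k^{-s})$, $s<2/5$, after $k$ rounds of sampling and communication, for symmetric noise with a finite mean. That work treats consensus optimization and another error criterion, so neither result implies the other.

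(iii) We show that one resource behaves differently. Under Gaussian noise of any variance and slowly decaying thresholds, allocations and prices almost surely fail to converge exponentially to their optimal values, unless the optimal allocation lies in a certain countable set.

Section 2 states the problem, Section 3 contains the results and proofs, Section 4 gives an example, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $\langle w\rangle=1+\|w\|$. The letters $c,C$ denote positive deterministic constants and $B$ a finite random constant, all of which may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. In almost sure statements, the constants in $O(\cdot)$ may be random.

## 2. PRELIMINARIES AND PROBLEM STATEMENT

### 2.1. Graph theory

Let $\mathcal G$ be a weighted undirected graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. Its Laplacian $L$ has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$. We also write $L$ for $L\otimes I_m$.

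### 2.2. Problem statement

Agent $i$ has a cost $f_i:\mathbb R^m\to\mathbb R$ and a resource vector $d_i$. The problem is

$$\min\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^N x_i=\sum_{i=1}^N d_i.\tag{1}$$

The $l$th gradient measurement of agent $i$ carries an additive error $\xi_{il}$. The following assumptions hold throughout.

**Assumption 2.1.** The graph is connected, so $\lambda_2>0$.

**Assumption 2.2.** Each $f_i$ is $\omega$-strongly convex, with $\omega>0$, and has a $\theta$-Lipschitz gradient.

**Assumption 2.3.** The $\xi_{il}$ are independent. For each $i$ they are copies of a random vector $\xi_i$ whose density at $\xi$ is at most $C\langle\xi\rangle^{-m}$.

**Remark 2.4.** Every bounded, radially nonincreasing density satisfies this bound, however heavy its tails are.

Let $x^*$ solve (1), and put $y_i^*=-\nabla f_i(x_i^*)$, which does not depend on $i$. For $m\ge2$, the *geometric median* $\mu_i$ of $\xi_i$ is the unique minimizer of $\mu\mapsto\mathbb E(\|\xi_i-\mu\|-\|\xi_i\|)$, see [4]. The *median allocation* $x^\dagger$ solves (1) for the costs $f_i(x_i)+\mu_i^Tx_i$. Thus it is the feasible point for which

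$$\nabla f_i(x_i^\dagger)+\mu_i+\lambda^\dagger=0\quad(i\in\mathcal V)\tag{2}$$

holds with some $\lambda^\dagger\in\mathbb R^m$. Put $y^\dagger=1_N\otimes\lambda^\dagger$. Note that $x^\dagger=x^*$ if and only if $\mu_1=\dots=\mu_N$.

## 3. THE DISTRIBUTED ALGORITHM UNDER NOISE

### 3.1. The algorithm

From an arbitrary deterministic initial state, consider

$$\dot x_i=-\hat g_i-y_i,\qquad\dot y=-L\hat y+L\hat z+x-d,\qquad\dot z=-L\hat y.\tag{3}$$

Here $\hat g_i=\nabla f_i(x_i(t_{il}))+\xi_{il}$ on the $l$th *hold* $[t_{il},t_{i(l+1)})$, where $t_{i0}=0$ and

$$t_{i(l+1)}=\inf\{t>t_{il}:\|x_i(t)-x_i(t_{il})\|\ge\delta(t)\},\qquad\delta(t)=\beta e^{-\gamma t}.\tag{4}$$

The vectors $\hat y_i,\hat z_i$ are the values last broadcast by agent $i$. It broadcasts at time $0$, and whenever $\|y_i-\hat y_i\|$ reaches $\beta'e^{-\gamma't}$ or $\|z_i-\hat z_i\|$ reaches $\beta''e^{-\gamma't}$. All parameters are positive, and we always assume $\gamma'\ge\gamma/2$.

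**Remark 3.1.** For $\gamma'=\gamma$ and no noise, this is the algorithm of [16] with $\alpha=0$. For $\alpha>0$, the thresholds there also contain the disagreements $(L\hat x)_i$, $(L\hat y)_i$ and $(L\hat z)_i$. The first and last need not vanish at the optimum, although estimate (20) of [16] treats them as if they did. We omit these terms and use no result of [16].

**Remark 3.2.** In (3), $\sum_iz_i$ is constant and $\sum_i\dot y_i=\sum_i(x_i-d_i)$. The remaining components of $(y,z)$ form a stable linear system with eigenvalues $\lambda_j(-1\pm\mathrm i\sqrt3)/2$, $j\ge2$. It is driven by $x-d$ and by errors of size $O(e^{-\gamma't})$. Therefore $x(t)\to x^\infty$ implies $Ly\to0$, $\dot z\to0$ and $\dot y_i\to N^{-1}\sum_j(x_j^\infty-d_j)$.

Fix $K$ such that $\mathbb P(\|\xi_i\|\le K)\ge3/4$ for all $i$. A hold is called *calm* if $\|\xi_{il}\|\le K$.

**Lemma 3.3.** Almost surely the solution exists for all $t\ge0$ and has no Zeno behavior.

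*Proof.* By the law of large numbers, at least $k/2-B$ of the first $k$ holds of each agent are calm, for all $k$. Fix $T$, let $t\le T$ precede any accumulation of events, and put $H(t)=1+\max_{s\le t}\|(x,y,z)(s)\|$.

In a calm hold, $\|\dot x_i\|\le CH$. A completed hold moves $x_i$ by at least $\delta(T)$. So the number $k_i(t)$ of completed holds is at most $2B+C\delta(T)^{-1}\int_0^tH$. Also $\|x_i(t)-x_i(0)\|\le\beta(k_i(t)+1)$ and $\|\dot y\|+\|\dot z\|\le CH$. Gronwall's inequality now bounds $H$. This bounds $k_i$, $\dot y$ and $\dot z$, and hence the number of events. □

Define, using right derivatives,

$$w_i=\nabla f_i(x_i)+y_i,\qquad q_i(t)=\sqrt{\delta(t)}+\|w_i(t)\|+\|\dot y(t)\|+\|\dot z(t)\|.$$

When the agent is fixed, we drop $i$ from $w_i,q_i,t_{il},\xi_{il}$ and write

$$w_l=w(t_l),\qquad v_l=w_l+\xi_l,\qquad\delta_l=\delta(t_l),\qquad\tau_l=t_{l+1}-t_l.$$

Let $\mathcal F_l$ be generated by $\xi_0,\dots,\xi_{l-1}$ and all the noise of the other agents. The time $t_l$ and the trajectory up to $t_l$ are $\mathcal F_l$-measurable, while $\xi_l$ is independent of $\mathcal F_l$. For $0\le s\le\tau_l$,

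$$x_i(t_l+s)-x_i(t_l)=-sv_l-\int_0^s(s-r)\dot y_i(t_l+r)\,dr.\tag{5}$$

### 3.2. Several resources

Let $m\ge2$. Replacing $f_i$ by $f_i+\mu_i^Tx_i$ and $\xi_i$ by $\xi_i-\mu_i$ does not change (3). We make this replacement in all definitions and proofs of this subsection, so that the medians are zero. With $v=w+\xi_i$, put

$$R_i(w)=\mathbb E(\|v\|-\|\xi_i\|),\quad U_i(w)=\mathbb E\frac v{\|v\|},\quad\rho_i(w)=\mathbb E\frac1{\|v\|},\quad\Phi_i=\frac{U_i}{\rho_i}.$$

The map $w\mapsto w-\Phi_i(w)$ is Weiszfeld's iteration [12] for the median of $-\xi_i$. We shall prove that $-\Phi_i(w_i)$ is the effective velocity of agent $i$.

**Lemma 3.4.** Omit the index $i$. For all $w,w'$ and $r>0$, with $h=\|w'-w\|$,

$$\mathbb P(\|v\|\le r)\le Cr^2\langle w\rangle^{-2},\qquad\mathbb E\|v\|^{-3/2}\le C\langle w\rangle^{-3/2},\tag{6}$$

$$\rho(w)\asymp\langle w\rangle^{-1},\qquad R(w)\asymp\|w\|^2/\langle w\rangle,\qquad\|\Phi(w)\|\asymp\|w\|,\tag{7}$$

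$$\|\Phi(w')-\Phi(w)\|\le C\big(h+\sqrt{\|w\|h}\big).\tag{8}$$

*Proof.* If $r\le\langle w\rangle/2$, the density is at most $C\langle w\rangle^{-m}$ on the ball of radius $r$ about $-w$. This gives the first bound in (6), which is trivial for larger $r$. Integration gives the second bound and the upper bound on $\rho$. Also $\rho(w)\ge\frac34(\|w\|+K)^{-1}$.

A given segment almost surely avoids $-\xi$. By Fubini's theorem and the uniform integrability supplied by (6), $R$ is therefore $C^2$, with

$$\nabla R=U,\qquad\nabla^2R=\mathbb E\big[\|v\|^{-1}(I-vv^T/\|v\|^2)\big].$$

This matrix is positive definite and has norm at most $\rho$. Since $R(0)=0$ and $U(0)=0$, we get $R\asymp\|w\|^2$ and $\|U\|\asymp\|w\|$ on the unit ball. Outside it, convexity and $\|U\|\le1$ give $R\asymp\|w\|$ and $\|U\|\asymp1$. This proves (7).

If $h>\langle w\rangle/2$, then (8) follows from (7). Otherwise $\|U(w')-U(w)\|\le Ch/\langle w\rangle$. Moreover, $|a^{-1}-b^{-1}|\le|a-b|^{1/2}(a^{-3/2}+b^{-3/2})$ and (6) give $|\rho(w')-\rho(w)|\le C\sqrt h\,\langle w\rangle^{-3/2}$. Now use

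$$\rho(w')\big(\Phi(w')-\Phi(w)\big)=U(w')-U(w)+\big(\rho(w)-\rho(w')\big)\Phi(w).\qquad\square$$

By (7), the function $\ell_i=(\rho_i(0)^{-1}+R_i)\rho_i$ satisfies $\ell_i\asymp1$. Hence

$$\chi=\max_i\ \Big(\sup_w\ell_i(w)\Big)\Big(\sup_{w\ne0}\frac{\|w\|^2}{\ell_i(w)\|\Phi_i(w)\|^2}\Big)\tag{9}$$

is finite. It depends only on the noise laws, and it does not change when they are rescaled.

**Theorem 3.5.** Let Assumptions 2.1–2.3 hold, with $m\ge2$ and $\gamma'\ge\gamma/2$.

(i) Almost surely, if $x(t)$ converges, then its limit is $x^\dagger$.

(ii) Suppose that one of the following holds:

- (A) every $\xi_i-\mu_i$ has a rotation invariant law;
- (B) $\omega^4>8\chi$.

Then there is $\gamma_0>0$, depending only on $\mathcal G,\omega,\theta$ and the noise laws, such that almost surely

$$\|x(t)-x^\dagger\|+\|y(t)-y^\dagger\|=O\big(e^{-\min\{\gamma,\gamma_0\}t/2}\sqrt{\log t}\big).\tag{10}$$

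(iii) In the setting of (ii), let $\gamma\le\gamma_0$, and let $\nu(t)$ be the number of measurements up to time $t$. Almost surely $\nu(t)=O(e^{\gamma t})$, and the error in (10) is $O(\sqrt{\log\log\nu(t)/\nu(t)})$. If also $\gamma'=\gamma/2$, there are $O(t\sqrt{\log t})$ broadcasts up to time $t$.

**Remark 3.6.** Multiplying all measurements by a common gain $k>0$ replaces $\omega$ by $k\omega$ and changes neither $\chi$ nor $x^\dagger$. So (B) can always be enforced, by a gain that does not depend on the graph.

The proof follows the plan of the ODE method [3] and needs two lemmas. Call an agent *active* if it measures infinitely often. Put

$$\mathcal E_{in}=\max_{n\le t\le n+1}\Big\|x_i(t)-x_i(n)+\int_n^t\Phi_i(w_i(s))\,ds\Big\|.$$

**Lemma 3.7.** Almost surely, every active agent $i$ has the following properties as $n\to\infty$.

(a) $\mathcal E_{in}=o(1+\sup_{[0,n+1]}q_i)$.

(b) If $q_i$ is bounded, then $\mathcal E_{in}=O(\sqrt{\delta(n)\log n})+o(\sup_{[n,n+1]}q_i)$, and the agent measures $O(1/\delta(n))$ times in $[n,n+1)$.

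*Proof.* Fix the agent, a large integer $n$, and a number $M\ge\sqrt{\delta(n)}$ of the form $2^j$, $j\in\mathbb Z$. The constants below do not depend on $n$ or $M$. Put

$$\delta=\delta(n),\qquad S=\max\{1,M\},\qquad\varepsilon=\delta/S,\qquad W=S\varepsilon^{1/20}.$$

Then $\delta\le M\sqrt\varepsilon$ and $e^{-\gamma'n}\le C\sqrt\delta\le CS\sqrt\varepsilon$.

Call $t\ge n$ *admissible* if $q\le M$ on $[n,t]$. Let $J$ be the set of $l$ for which $t_l$ is admissible and $t_l<n+1$. Let $J_0=\{l\in J:\langle w_l\rangle<W\}$ and $J_1=J\setminus J_0$. Membership of $l$ in these sets is $\mathcal F_l$-measurable. If $J_0\neq\emptyset$, then $W>1$ and $S=M$.

On the admissible part of a hold $l\in J$,

$$\|y_i(t)-y_i(t_l)\|\le5\sqrt{\delta M}\le5W.\tag{11}$$

Indeed, put $h=\sqrt{\delta/M}$. If this part has length at most $2h$, use $\|\dot y\|\le M$. Otherwise, $x_i$ stays in a ball of radius $\delta$ and $\|\ddot x_i\|\le M$, so Taylor's formula with step $\pm h$ gives $\|\dot x_i\|\le2\delta/h+Mh/2$ throughout. Since $\dot x_i+y_i$ is constant, (11) follows.

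*Step 1: Typical behavior of the noise.* Call $l\in J_1$ *slow* if $\|v_l\|\le S\varepsilon^{9/20}$, and put $D_l=\delta_l(\Phi(w_l)-v_l)/\|v_l\|$. We claim that almost surely, for all large $n$ and all $M$:

- (G1) $|J|\le C/\varepsilon$ and $|J_0|\le CW/\delta$;
- (G2) $\|v_l\|>S\varepsilon^{3/5}$ for all $l\in J_1$;
- (G3) at most $\varepsilon^{-3/10}$ indices are slow;
- (G4) all partial sums of $(D_l)_{l\in J_1}$ have norm at most $C\sqrt{\delta\log n}+2M\varepsilon^{1/6}$.

Consider a calm hold in $J$ that is not the last element of $J$. By (11) the speed of $x_i$ is at most $CS$, so the hold lasts at least $c\varepsilon$. Thus $J$ has at most $C/\varepsilon$ calm elements. In $J_0$ the speed is at most $CW$, so $J_0$ has at most $CW/\delta$ calm elements. Each index is calm with conditional probability at least $3/4$. By Chebyshev's inequality, (G1) fails with probability at most $C\varepsilon+C\delta/W\le C\varepsilon^{19/20}$.

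We apply the remaining estimates to the first $\lceil C/\varepsilon\rceil$ elements of $J_1$, which under (G1) are all of them. For $l\in J_1$, (6) gives

$$\mathbb P(\|v_l\|\le Sr\mid\mathcal F_l)\le Cr^2\varepsilon^{-1/10}.$$

By the union bound and Markov's inequality, (G2) and (G3) each fail with probability at most $C\varepsilon^{1/10}$.

For (G4), write $D_l$ as a sum of two martingale differences:

$$D_l=\delta_l\Big(U(w_l)-\frac{v_l}{\|v_l\|}\Big)+\delta_l\Phi(w_l)\Big(\frac1{\|v_l\|}-\rho(w_l)\Big).$$

The first has norm at most $2\delta$. By Azuma's maximal inequality, its partial sums exceed $r$ in norm with probability at most $C\exp(-cr^2\varepsilon/\delta^2)$. For $M\le1$, a choice $r=C\sqrt{\delta\log n}$ makes this at most $Cn^{-3}$. For $M>1$, the choice $r=M\varepsilon^{1/6}$ gives $C\exp(-c\varepsilon^{-2/3})$.

By (6) and (7), the second difference has conditional moment of order $3/2$ at most

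$$C(\delta\|w_l\|/\langle w_l\rangle)^{3/2}\le C(M\varepsilon)^{3/2}.$$

Real martingale differences satisfy $\mathbb E|\sum\zeta_l|^{3/2}\le2\sum\mathbb E|\zeta_l|^{3/2}$, see [2]. We apply this and Doob's inequality to each coordinate. The partial sums then exceed $M\varepsilon^{1/6}$ in norm with probability at most $C\varepsilon^{1/4}$.

The total failure probability is at most $C(\delta/S)^{1/10}+Cn^{-3}\mathbf 1_{M\le1}$. Only $O(n)$ values of $M$ are at most $1$, so this is summable over $(n,M)$. The Borel–Cantelli lemma proves the claim.

*Step 2: Two properties of holds.* Assume (G1)–(G4), with $n$ large. The following statements also cover admissible times beyond $n+1$.

- (H0) If $l\in J_0$, then $\|w\|\le CW=CM\varepsilon^{1/20}$ on the admissible part of the hold.
- (H1) If $l\in J_1$, then the admissible part of the hold has length at most $s=\varepsilon^{1/3}$.

Statement (H0) follows from (11). Suppose that (H1) fails. By (3), on $[t_l,t_l+s]$ the derivative $\dot y_i$ varies by at most

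$$C(Ms+e^{-\gamma'n}+\delta)\le CS\varepsilon^{1/3}.$$

Subtract (5) at $s$ from four times (5) at $s/2$. The constant part of $\dot y_i$ cancels, leaving $s\|v_l\|\le5\delta+CS\varepsilon^{1/3}s^2$. Hence $\|v_l\|\le CS\varepsilon^{2/3}$, which contradicts (G2).

*Step 3: Summation.* Let $M$ be the least power of two with $M\ge\sup_{[n,n+1]}q$, and fix $t\in[n,n+1]$. Let $e_l$ be the contribution of hold $l$ to $x_i(t)-x_i(n)+\int_n^t\Phi(w)$.

By (G1) and (H0), the holds in $J_0$ contribute at most $CM\varepsilon^{1/20}$ in total. By (H1), each hold in $J_1$ has $\|e_l\|\le CM\varepsilon^{1/3}$. This covers a hold in $J_1$ that is unfinished at time $t$. By (G2), also $\|D_l\|\le CM\varepsilon^{2/5}$ on $J_1$. So (G3) bounds the sum of $\|e_l-D_l\|$ over slow holds by $CM\varepsilon^{1/30}$.

Now let $l\in J_1$ be finished and not slow. Then $M\delta/\|v_l\|^2\le\eta:=(M/S)\varepsilon^{1/10}$, and (5) gives $\tau_l\le2\delta/\|v_l\|\le2\varepsilon^{11/20}$. The displacement $\Delta_l$ of $x_i$ equals $-\tau_lv_l+O(\delta\eta)$, and its norm is $\delta(t_{l+1})=\delta_l+O(\delta\tau_l)$. Therefore

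$$\Delta_l=-\delta_l\frac{v_l}{\|v_l\|}+O(\delta\eta+\delta\tau_l),\qquad\frac{\delta_l}{\|v_l\|}=\tau_l\big(1+O(\varepsilon^{1/10})\big).$$

During the hold, $\|w-w_l\|\le\theta\delta+M\tau_l\le CM\sqrt\varepsilon$. By (8), $\|\Phi(w)-\Phi(w_l)\|\le CM\varepsilon^{1/4}$. Thus

$$\|e_l-D_l\|\le C(\delta\eta+M\varepsilon^{1/10}\tau_l).$$

By (G1) and $\sum\tau_l\le1$, these terms sum to at most $CM\varepsilon^{1/10}$. Together with (G4), this gives

$$\Big\|\sum_{l\in J}e_l\Big\|\le C\sqrt{\delta\log n}+CM\delta^{1/30}.\tag{12}$$

It remains to treat a hold $l$ that began before time $n$ and is still running at time $n$. Since the agent is active, $n'=\lfloor t_l\rfloor\to\infty$ as $n\to\infty$. Apply Step 2 to $n'$ and the least power of two $M'\ge\sup_{[0,n+1]}q$. In cases (H0) and (H1), respectively,

$$\|e_l\|\le2\delta+CM'\delta(n')^{1/20},\qquad\|e_l\|\le2\delta+C\delta(n')^{1/3}\sup_{[n,n+1]}q.$$

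With (12), this proves (a). If $q$ is bounded, then eventually $W<1$ and only (H1) occurs. With (12) and (G1), this proves (b). □

We do not yet know that all agents are active, so the second lemma allows some of them to be frozen. Let $\emptyset\ne\mathcal A\subseteq\mathcal V$, and fix $x_j^\circ$ for $j\notin\mathcal A$. Let $x^\circ$ solve (1) with these values frozen. Let $\lambda^\circ$ be its multiplier, so that $\nabla f_i(x_i^\circ)+\lambda^\circ=0$ for $i\in\mathcal A$.

Consider $P=(X,Y,Z)$ with $X_j=0$ for $j\notin\mathcal A$ and $\sum_iZ_i=0$. Put $u_i=\nabla f_i(x_i^\circ+X_i)+\lambda^\circ+Y_i$ for $i\in\mathcal A$, and $u_j=0$ otherwise. With $p=-LY+LZ+X$ and $\Phi=(\Phi_i(u_i))_i$, consider

$$\dot X=-\Phi+b_1,\qquad\dot Y=p+b_2,\qquad\dot Z=-LY+b_3.\tag{13}$$

**Lemma 3.8.** Under (A) or (B), there is a function $V\asymp\|P\|^2$ such that

$$\dot V\le-4\gamma_0V+C\|b\|^2$$

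almost everywhere along absolutely continuous solutions of (13). Here $\gamma_0>0$ and all constants depend only on $\mathcal G,\omega,\theta$ and the noise laws.

*Proof.* Write $\preceq$ for an inequality that holds up to $C(\|b\|\|P\|+\|b\|^2)$. For $i\in\mathcal A$, the function $g_i=\nabla f_i(x_i^\circ+X_i)$ satisfies $\dot g_i^T\dot X_i\ge\omega\|\dot X_i\|^2$ and $\|\dot g_i\|\le\theta\|\dot X_i\|$. Hence, for every $i$,

$$\Phi_i^T\dot u_i\preceq-\omega\|\Phi_i\|^2+\Phi_i^Tp_i.\tag{14}$$

Strong convexity gives $X^TY\le X^Tu-\omega\|X\|^2$. So $V_1=\frac12(\|Y\|^2+\|Z\|^2)$ satisfies

$$\dot V_1\preceq-Y^TLY-\frac\omega2\|X\|^2+\frac1{2\omega}\|u\|^2.\tag{15}$$

We also have

$$\|u\|^2+V_1\asymp\|P\|^2\asymp\|u\|^2+\|X\|^2+Y^TLY+p^TLp.\tag{16}$$

The first relation follows from $\omega\|X\|\le\|u\|+\|Y\|$. For the second, $u$ and $X$ control $Y_i$ for $i\in\mathcal A$. Then $Y^TLY$ controls the rest of $Y$, and $p^TLp$ controls $LZ$, hence $Z$.

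Under (A), $\Phi_i$ is a radial field pointing outward. Thus $\Phi_i=\nabla\Psi_i$ with $\Psi_i(w)\asymp\|w\|^2$. Adapting the Krasovskii function used in [5], take

$$V=\sum_i\Psi_i(u_i)+\tfrac12\|p\|^2+\tfrac12\|LY\|^2+\kappa V_1.$$

Since $\dot p=-Lp-L^2Y-\Phi+O(\|b\|)$, (14) shows that the first three terms have total derivative $\preceq-\omega\|\Phi\|^2-p^TLp$. For small $\kappa>0$, (7), (15) and (16) give $\dot V\preceq-c\|P\|^2$.

Under (B), put $\Psi_i=(R_i/\rho_i(0)+R_i^2/2)/\sup\ell_i$. Then $\Psi_i(w)\asymp\|w\|^2$ and $\nabla\Psi_i=\ell_i\Phi_i/\sup\ell_i$. By (9) and (14),

$$\omega\frac d{dt}\sum_i\Psi_i(u_i)\preceq-\frac{\omega^2}{2\chi}\|u\|^2+\frac12\|p\|^2.$$

Let $V_2=\frac12(Y-Z)^TL(Y-Z)+Y^TLY+\frac12Z^TLZ$ and $r=p-X$. Direct differentiation gives

$$\dot V_2\preceq-\|r\|^2-r^TX-\|LY\|^2+2X^TLY\le-\tfrac12\|p\|^2+\tfrac32\|X\|^2.$$

For $V=\omega\sum_i\Psi_i(u_i)+2V_2+8V_1/\omega$, we obtain

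$$\dot V\preceq-\Big(\frac{\omega^2}{2\chi}-\frac4{\omega^2}\Big)\|u\|^2-\frac12\|p\|^2-\|X\|^2-\frac8\omega Y^TLY\le-c\|P\|^2.$$

In both cases $V\asymp\|P\|^2$ by (16), and Young's inequality finishes the proof. □

*Proof of Theorem 3.5.* Let $\mathcal A$ be the set of active agents. For $j\notin\mathcal A$, let $x_j^\circ$ be the last point at which agent $j$ measures. Eventually $\hat g_j$ is constant and $\|x_j(t)-x_j^\circ\|\le\delta(t)$.

*Step 1: Agents that stop measuring.* Two coincidences have probability zero. The first is that two different agents obtain equal measured values. The second is that, for a nonempty proper subset of the agents and one measurement by each, all these values equal $-\lambda^\circ$. Here $\lambda^\circ$ is computed with those agents frozen at the corresponding measurement points.

Indeed, there are countably many choices of agents and indices. For each choice, condition on the $\sigma$-field $\mathcal F_l$ of the latest measurement involved. The coincidence then requires $\xi_l$, which has a density, to take one prescribed value.

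If $\mathcal A=\emptyset$, then $x$ converges, and Remark 3.2 gives $\dot x_1-\dot x_2\to\hat g_2-\hat g_1$. This limit must vanish, which is the first coincidence. So $\mathcal A\ne\emptyset$ almost surely, and $x^\circ,\lambda^\circ$ are defined. If $y\to1_N\otimes\lambda^\circ$, then for $j\notin\mathcal A$ the limit $-\hat g_j-\lambda^\circ$ of $\dot x_j$ must vanish, which is the second coincidence. Hence almost surely

$$y(t)\to1_N\otimes\lambda^\circ\quad\Longrightarrow\quad\mathcal A=\mathcal V,\quad x^\circ=x^\dagger,\quad\lambda^\circ=\lambda^\dagger.\tag{17}$$

*Step 2: Identification of the limit.* Suppose that $x(t)\to x^\infty$, and let $i\in\mathcal A$. By Remark 3.2, $\dot y$ and $\dot z$ are bounded. So is the oscillation $h_n$ of $w_i$ on $[n,n+1]$. By (7), (8) and Lemma 3.7(a),

$$c\|w_i(n)\|-Ch_n\le\Big\|\int_n^{n+1}\Phi_i(w_i)\Big\|=o\Big(1+\sup_{[0,n+1]}\|w_i\|\Big).$$

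It follows that $w_i$, and hence $y_i$, is bounded. Remark 3.2 now shows that $x^\infty$ is feasible and that $h_n\to0$. The same inequality then gives $w_i\to0$. Since $Ly\to0$, we conclude that $x^\infty=x^\circ$ and $y\to1_N\otimes\lambda^\circ$. By (17), this proves (i).

*Step 3: Convergence and costs.* Let $z^\circ$ satisfy $Lz^\circ=d-x^\circ$ and $\sum z_i^\circ=\sum z_i(0)$. For $i\in\mathcal A$, put $G_i(t)=x_i(t)+\int_0^t\Phi_i(w_i)$, and let $\bar G_i$ be its linear interpolation at the integers. Define

$$X_i=x_i-x_i^\circ-(G_i-\bar G_i)\ \ (i\in\mathcal A),\qquad Y=y-1_N\otimes\lambda^\circ,\qquad Z=z-z^\circ,$$

with $X_j=0$ for $j\notin\mathcal A$. On $[n,n+1]$,

$$\|G_i-\bar G_i\|\le2\mathcal E_{in},\qquad\|\dot X_i+\Phi_i(w_i)\|\le\mathcal E_{in},\qquad\|w_i-u_i\|\le2\theta\mathcal E_{in}.$$

Put $r_n=\sqrt{\delta(n)}+\sum_{i\in\mathcal A}\mathcal E_{in}$. By (8), $P$ solves (13) on $[n,n+1]$ with $\|b\|\le\eta\|P\|+B_\eta r_n$, for every $\eta>0$. For small $\eta$, Lemma 3.8 gives $\dot V\le-2\gamma_0V+Br_n^2$. Consequently,

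$$Q_n:=r_n^2+\sup_{[n,n+1]}\|P\|^2\le B\sum_{k=0}^ne^{-2\gamma_0(n-k)}r_k^2.\tag{18}$$

Also $q_i^2\le BQ_n$ on $[n,n+1]$ for $i\in\mathcal A$.

Lemma 3.7(a) gives $r_k^2=o(1+\max_{j\le k}Q_j)$. By (18), $Q_n\le B+\frac12\max_{j\le n}Q_j$, so $Q_n$ is bounded. Lemma 3.7(b) therefore applies and gives

$$r_k^2\le B\phi_k+o(Q_k),\qquad\phi_k=e^{-\min\{\gamma,\gamma_0\}k}\log(k+2).$$

Since $\sum_{k\le n}e^{-2\gamma_0(n-k)}\phi_k\le C\phi_n$, (18) yields $Q_n/\phi_n\le B+\frac12\max_{k\le n}Q_k/\phi_k$. Thus $Q_n=O(\phi_n)$. Together with (17), this proves (ii).

Lemma 3.7(b) also gives $\nu(t)=O(e^{\gamma t})$. Since $\nu(t)\to\infty$ and $\log\log\nu/\nu$ is eventually decreasing, the error bound in (iii) follows from (10). Finally, for $\gamma\le\gamma_0$ we have $\|\dot y\|+\|\dot z\|=O(e^{-\gamma n/2}\sqrt{\log n})$ on $[n,n+1]$. If $\gamma'=\gamma/2$, this interval contains $O(\sqrt{\log n})$ broadcasts. □

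### 3.3. One resource

For $m=1$ and Gaussian noise, $\mathbb E|w+\xi|^{-1}$ is infinite. The next result shows that the resulting long holds destroy exponential convergence, although the mean and the median of the noise agree.

**Theorem 3.9.** Let Assumptions 2.1–2.3 hold, with $m=1$ and $\xi_i\sim\mathcal N(0,\sigma_i^2)$, $\sigma_i>0$. Let $\gamma<\lambda_2$ and $\gamma'>\gamma/2$. Fix the initial state and all data except the costs. There is a countable set $\mathcal C\subset\mathbb R^N$ such that, for all costs with $x^*\notin\mathcal C$, almost surely

$$\limsup_{t\to\infty}\frac1t\log\big(\|x(t)-x^*\|+\|y(t)-y^*\|\big)\ge0.$$

*Proof.* We show that an exponentially convergent trajectory collects too little information to locate $x^*$.

*Step 1: The drift weakens with time.* Fix an agent and a large $n$. Let $\delta=\delta(n)$, and define $J$ as in Lemma 3.7 with $M=1$. If $l\in J$ is not its last element, (5) gives $\delta(n+1)\le|v_l|\tau_l+\tau_l^2/2$. Hence

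$$\tau_l\ge cT_l,\qquad T_l=\min\{\delta/|v_l|,\sqrt\delta\}.$$

For $l\in J$, the conditional density of $v_l$ is bounded above, and it is bounded below on $[-1,1]$. Therefore

$$\mathbb E[T_l\mid\mathcal F_l]\ge c\delta\int_{\sqrt\delta}^1\frac{dv}v\ge cn\delta,\qquad\mathbb E[T_l^2\mid\mathcal F_l]\le C\delta^{3/2}.$$

Put $k=\lceil C_1/(n\delta)\rceil$, with $C_1$ large. If $|J|>k$, the first $k$ holds have total length at most $1$. By Chebyshev's inequality for martingales, this has probability at most $C\sqrt\delta$.

Now consider the first $k$ elements of $J$, or all of them if there are fewer. By the same inequality, at most $Ck\sqrt\delta$ of them have $|v_l|\le2\sqrt\delta$, except with probability $Cn\sqrt\delta$. By Azuma's inequality, the partial sums of

$$\delta_l\big(\operatorname{sgn}v_l-\mathbb E[\operatorname{sgn}v_l\mid\mathcal F_l]\big)$$

are bounded by $C\delta\sqrt{k\log n}$, except with probability $Cn^{-2}$. All these probabilities are summable in $n$.

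Suppose that $q\le1$ on $[n,n+1]$. By (5), a hold within this interval with $|v_l|>2\sqrt\delta$ lasts less than $\sqrt\delta$, and its displacement is exactly $-\delta(t_{l+1})\operatorname{sgn}v_l$. Also $\sum|\delta(t_{l+1})-\delta_l|\le\delta$ and $|\mathbb E[\operatorname{sgn}v_l\mid\mathcal F_l]|\le C|w_l|$. Each remaining hold, including the two at the ends, contributes at most $2\delta$.

Put $\psi(t)=\sqrt{\delta(t)\log(t+3)/(t+3)}$. We conclude that almost surely, for all large $n$ with $q\le1$ on $[n,n+1]$,

$$|J|\le\frac C{n\delta(n)},\qquad\operatorname*{osc}_{[n,n+1]}x_i\le\frac Cn\sup_{[n,n+1]}|w_i|+C\psi(n).\tag{19}$$

*Step 2: Exponential convergence makes the residuals square summable.* Put $H(t)=\|x(t)-x^*\|+\|y(t)-y^*\|$. Consider a trajectory with $H(t)=O(e^{-\kappa t})$ for some $\kappa\in(0,\gamma/2)$. We have $|w_i|\le CH$, and $q_i\to0$ by Remark 3.2. So (19) applies for all large $n$.

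For $\eta>0$, put $\psi_\eta(t)=\psi(t)+\eta e^{-\kappa t}$ and $A_\eta=\sup_tH/\psi_\eta<\infty$. Take a large integer $T$. For $t\geq T$, sum (19) over $n\ge\lfloor t\rfloor$. Absorbing the interval $[0,T]$ into a constant $B_T$, we get

$$\|x(t)-x^*\|\le(B_T+CA_\eta/T)\psi_\eta(t)\qquad(t\ge0).$$

Here $B_T$ does not depend on $\eta$, and $C$ may depend on $\kappa$ but not on $\eta$ or $T$.

A bound of the same form holds for $y-y^*$. For its sum, use $\sum_i(y_i-y_i^*)=-\int_t^\infty\sum_i(x_i-x_i^*)$. For its other components, apply variation of constants to the system in Remark 3.2, using $\lambda_2/2>\gamma/2$ and $e^{-\gamma't}\le C\psi(t)$.

Thus $A_\eta\le B_T+CA_\eta/T$. Fixing $T>2C$ and letting $\eta\to0$ gives $H=O(\psi)$. By (19),

$$\sum_{i}\sum_{l:\,t_{il}<\infty}w_i(t_{il})^2\le B+B\sum_{n\ge2}\frac{\log n}{n^2}<\infty.\tag{20}$$

*Step 3: A change of measure.* We use an argument of Kakutani type [7]. List all measurements in time order, breaking ties by the agent's index. Let $a_k$ and $\zeta_k$ be the residual $w_i(t_{il})$ and the noise $\xi_{il}$ of the $k$th measurement, both divided by $\sigma_i$. If the list is finite, extend it with $a_k=0$ and independent standard normal $\zeta_k$. Then the $\zeta_k$ are independent standard normal variables, and $(a_k)$ is predictable.

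By (3)–(5), the trajectory is a function of the input sequence $(a_k+\zeta_k)$, and this function does not involve the costs. Feed it with independent standard normal inputs instead. Let $\mathcal C$ be the set of points $x^\infty$ such that, with positive probability, the resulting trajectory exists for all time and $x(t)\to x^\infty$. These events are disjoint, so $\mathcal C$ is countable.

Suppose that the conclusion fails for some costs. By (20), there is a constant $A$ for which

$$\Omega_1=\Big\{x(t)\to x^*,\ \sum_ka_k^2\le A\Big\}$$

has positive probability. Put $\tilde a_k=a_k\mathbf 1\{\sum_{j\le k}a_j^2\le A\}$. The variable $\exp(-\sum\tilde a_k\zeta_k-\frac12\sum\tilde a_k^2)$ is the almost surely positive limit of an $L^2$-bounded martingale with mean one. It is the density of an equivalent probability measure, under which the $\tilde a_k+\zeta_k$ are independent standard normal variables. The event $\Omega_1$ still has positive probability, and $\tilde a_k=a_k$ on it. Hence $x^*\in\mathcal C$. □

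**Remark 3.10.** A fictitious second resource restores exponential convergence. Give agent $i$ an extra coordinate $s_i$ with cost $\omega s_i^2/2$, zero supply and independent artificial $\mathcal N(0,\sigma_i^2)$ measurement noise. Condition (A) then holds with zero medians, so Theorem 3.5 applies with limit $(x^*,0)$.

## 4. EXAMPLE

Consider four agents on a ring, with $m=2$ and $f_i(x_i)=\|x_i-c_i\|^2$ for arbitrary $c_i$. By (2),

$$x_i^\dagger-x_i^*=-\frac12\Big(\mu_i-\frac14\sum_{j=1}^4\mu_j\Big).$$

Let agents 2, 3 and 4 have standard normal noise. With $\zeta=(\zeta^{(1)},\zeta^{(2)})^T$ standard normal, let

$$\xi_1=\big(\sqrt{2/\pi},\,0\big)^T+\big(1+2\cdot\mathbf 1\{\zeta^{(1)}<0\}\big)\zeta.$$

All four noises have mean zero and Gaussian tails. The second term of $\xi_1$ has a uniformly distributed direction, so $\mu_1=(\sqrt{2/\pi},0)^T$. Therefore

$$x_1^\dagger-x_1^*=-\tfrac38\mu_1\approx(-0.299,0)^T,\qquad x_j^\dagger-x_j^*=\tfrac18\mu_1\approx(0.100,0)^T\quad(j=2,3,4).$$

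By Theorem 3.5(i), convergence to $x^*$ has probability zero, however small the initial thresholds are. With a large enough gain, the algorithm converges almost surely to the displaced point $x^\dagger$.

Now give every agent the Cauchy density $(2\pi)^{-1}(1+\|\xi\|^2)^{-3/2}$ instead. This noise has no mean, but (A) holds and all medians are zero. The algorithm then converges almost surely and exponentially to $x^*$, without any gain.

## 5. CONCLUSIONS

For the algorithm (3)–(4) with several resources, noise-dependent holding times replace the mean of the measurements by their geometric median. This can bias the allocation under skewed noise. Under (A) or (B) and for slowly decaying thresholds, it also gives an iterated-logarithm error bound without any moment assumption. With one resource, the same holding times rule out exponential convergence under the conditions of Theorem 3.9.

We have not determined whether global convergence holds when both (A) and (B) fail, or what the true rate is for one resource. Noise whose law depends on the allocation also remains open.
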